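# Moving Target Search with One and Two One-Way Streets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koenig and Simmons apply min-max LRTA\* to moving target search, where a hunter pursues a visible and equally fast prey on a directed graph. On strongly connected graphs with $n$ vertices on which capture can be forced, their analysis gives a bound of $O(n^4)$ moves. In this paper, we determine how far this bound can be improved when few edges are one-way streets and both agents may pass. With at most one one-way street, a perfect hunter that chooses its start vertex needs at most $2n-2$ moves, and this is tight up to an additive constant. With two one-way streets, it can need $\Omega(n^2)$ moves. The worst-case complexity of min-max LRTA\* with lookahead one is $\Theta(n^3)$ in the first case and $\Theta(n^4)$ in the second. Both lower bounds hold for infinitely many $n$, even if ties are broken uniformly at random and the heuristic function is the exact graph distance.

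## 1 Introduction

Min-max LRTA\* [Koenig and Simmons, 1995] is a real-time search method for domains in which an opponent chooses the outcomes of actions. The number of actions that it executes is at most twice the sum of all goal distances, and this is tight for general state spaces.

One of its applications is moving target search. A state is then a pair of vertices, and the bound becomes $O(n^4)$ for a graph with $n$ vertices. The known worst-case examples do not show that this is tight, because they are not derived from pursuit on a graph. Indeed, the structure of the graph can help. On undirected graphs on which the hunter wins, the goal distances are only linear in $n$ [Bonato *et al.*, 2009; Gavenčiak, 2010]. On directed graphs they can be quadratic [Kinnersley, 2018].

The example that Koenig and Simmons use to compare their hunter with that of [Ishida and Korf, 1991] lies between these cases: it has a single one-way street. We ask how the complexity grows with the number of such streets. It turns out to reach its full order of growth at two. If both agents may pass, the worst cases are as follows.

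| One-way streets | Optimal capture time | Moves of min-max LRTA\* |
|---|---|---|
| none | $n-4$ (known, $n\ge7$) | $\Theta(n^3)$ |
| at most one | between $2n-32$ and $2n-2$ | $\Theta(n^3)$ |
| at most two | $\Theta(n^2)$ | $\Theta(n^4)$ |
| unrestricted | $\Theta(n^2)$ (known) | $\Theta(n^4)$ |

Our asymptotic lower bounds hold for infinitely many $n$. The last column assumes lookahead one, the zero or distance heuristic, and random or worst-case tie breaking.

## 2 Assumptions and Notation

Let $G$ be a finite directed graph with vertex set $X$ and $n=|X|$. An edge is a **one-way street** if its reverse is not an edge. A graph without one-way streets is undirected. The set $N(x)$ consists of $x$ and its out-neighbors. The hunter and the prey see each other and move alternately, the hunter first. An agent at $x$ can move to any vertex of $N(x)$, so it may pass. The prey is caught when both agents are at the same vertex.

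The derived state space has a single goal state and a state $(y,x)$ for all $y\ne x$. In this state the hunter is at $y$, the prey is at $x$, and the hunter is to move. The actions are the vertices $y'\in N(y)$. If $y'=x$, the outcome is the goal. Otherwise the outcomes are $(y',x')$ for $x'\in N(x)$, where $(y',y')$ denotes the goal.

The **goal distance** $gd(y,x)$ is the number of hunter moves under optimal play by both sides. The **depth** $d$ is the largest goal distance, and the **capture time** is
$$\operatorname{capt}(G)=\min_y\max_x gd(y,x).$$
We call $G$ **hunter-win** if its capture time is finite. If $G$ is also strongly connected, the hunter can first walk to its best start vertex. Hence $d\le\operatorname{capt}(G)+n-1$, and the state space is safely explorable, meaning that $d<\infty$.

## 3 Moving Target Search: Min-Max LRTA\*

Min-max LRTA\* stores a value for each state, initialized by a heuristic function $f$. The value of an action is the largest value of its outcomes. The algorithm selects an action of smallest value. It raises the value of the current state to one more than the value of this action, unless it is already larger, and then executes the action.

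Our examples use either the **zero heuristic** or the **distance heuristic**, for which $f(y,x)$ is the length of a shortest path from $y$ to $x$. Since the prey may pass, both are admissible, that is, $0\le f\le gd$. Under **random tie breaking**, the algorithm chooses uniformly among the actions of smallest value. A lower bound on the expected number of moves is then also a lower bound for worst-case tie breaking.

We use Theorem 3 of [Koenig and Simmons, 1995]: with an admissible heuristic function, min-max LRTA\* reaches the goal after at most
$$2\sum_{(y,x)}gd(y,x)\le 2n^2d \tag{1}$$
moves, for all choices of outcomes and ties. Since a finite depth is less than $n^2$, this is $O(n^4)$.

## 4 Performance Analysis

### 4.1 Complexity: Upper Bounds

**Theorem 1** *Every hunter-win graph with $n$ vertices and at most one one-way street has capture time at most $2n-2$. If it is strongly connected, min-max LRTA\* with an admissible heuristic function catches the prey within $6n^3$ moves.*

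The second statement follows from the first and (1). To prove the first, we discard vertices once they are known to be no better than others. On an undirected graph, some vertex can be discarded in every round. A one-way street can cause idle rounds, and we charge these to the discarded vertices.

We use the relations of [Nowakowski and Winkler, 1983]. Let $\preceq_0$ be equality. Given $\preceq_t$, define
$$\downarrow_t B=\{x: x\preceq_t y\text{ for some }y\in B\},\qquad C_t(x)=\ \downarrow_t N(x),$$
and let $x\preceq_{t+1}y$ iff $N(x)\subseteq C_t(y)$. Thus $x\preceq_t y$ says that a hunter at $y$ catches a prey at $x$ within $t$ moves if the prey moves first. We also say that $y$ is *above* $x$ at time $t$.

By induction, these relations form an increasing sequence of preorders, and
$$x\preceq_{t+1}y\iff C_t(x)\subseteq C_t(y).$$
In particular, $x\preceq_t y$ implies $C_t(x)\subseteq C_t(y)$. For $t\ge1$, a vertex $y$ is a greatest element of $\preceq_t$ iff $C_{t-1}(y)=X$. Hence the capture time is the first time at which there is a greatest element.

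Assume that $G$ is hunter-win and $n\ge2$. Let $a\to b$ be its one-way street. If there is none, the exceptional cases below do not arise.

Write $\equiv_t$ for the equivalence relation of $\preceq_t$. Choose sets
$$X=A_0\supseteq A_1\supseteq\cdots$$
such that $A_t$ contains exactly one vertex from each maximal class of $\preceq_t$. This is possible because every maximal class of $\preceq_{t+1}$ meets $A_t$. Whenever $b\in A_t$ is still maximal at time $t+1$, we keep it in $A_{t+1}$.

**Definition 1** *A set $B$ **spans** a vertex $x$ at time $t$ iff $C_t(x)=\ \downarrow_t B$. The vertex is **regular** at time $t$ iff it is spanned by a subset of $A_t$.*

A set that spans $x$ also spans it at all later times. If $B$ and $B'$ span $x$ and $y$ at time $t$, then
$$x\preceq_{t+1}y\iff B\subseteq\ \downarrow_t B'. \tag{2}$$

Let $T\ge1$ be the first positive time at which all vertices of $A_T$ are regular. If $|A_t|=1$, its vertex is regular. Therefore $T\le\operatorname{capt}(G)$.

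**Lemma 1** *There is a graph $H$ on $A_T$ with at most one one-way street such that $\operatorname{capt}(G)=T+\operatorname{capt}(H)$.*

**Proof:** Put $N_H(x)=A_T\cap C_T(x)$. This set spans $x$, and $\preceq_T$ is equality on $A_T$. By (2) and induction, the restriction of $\preceq_{T+j}$ to $A_T$ is the $j$th relation of $H$. Every vertex has a vertex of $A_T$ above it, so this restriction has a greatest element iff $\preceq_{T+j}$ does. This proves the equation.

If $y\in N_H(x)$, then $y\equiv_T y'$ for some $y'\in N(x)$. Unless $(x,y')=(a,b)$, we have $x\in N(y')\subseteq C_T(y)$. Thus the only possible one-way street of $H$ leads from $a$ to the representative of the class of $b$. ■

**Lemma 2** *Let $x\in A_t$, $u\in N(x)$, and $u\preceq_{t+1}v$. Then $v\in C_t(x)$, unless*

1. *$(x,u)=(a,b)$, or*
2. *$v=a$ and $x\equiv_t b$.*

**Proof:** Outside the first case, $x\in N(u)\subseteq C_t(v)$. Since $x$ is maximal, some $x'\in N(v)$ satisfies $x'\equiv_t x$. Either $(v,x')=(a,b)$, which gives the second case, or $v\in N(x')\subseteq C_t(x)$. ■

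**Lemma 3** *Let $1\le t<T$. Then $a\in A_t$, and the following hold.*

1. *If $b$ is maximal at time $t$, then $b\in A_t$, it is the only irregular vertex of $A_t$, and $a\notin C_t(b)$.*
2. *Otherwise $a$ is the only irregular vertex of $A_t$.*
3. *Every vertex of $A_{t-1}\setminus A_t$ is regular at time $t$.*

**Proof:** Suppose that $x\in A_{t-1}$ is irregular at time $t$. Then there is a $u\in N(x)$ such that no vertex of $A_t$ above $u$ belongs to $C_t(x)$. Lemma 2, applied at time $t-1$, leaves two possibilities:

- (I) $x=a$ and $u=b$. Then $b$ is not maximal at time $t$, since otherwise its representative would belong to $C_t(a)$.
- (II) $x\equiv_{t-1}b$, the only vertex of $A_t$ above $u$ is $a$, and $a\notin C_t(x)$.

Since $t<T$, some $x\in A_t$ is irregular. In both cases, $a\in A_t$. For such an $x$, Case (II) makes $b$ maximal at times $t-1$ and $t$. This proves Statement 2.

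If $b$ is maximal at time $t$, then Case (II) must hold. Thus $b$ is maximal at time $t-1$ and, by repeating the argument, at all earlier times. Our choice of representatives gives $b\in A_t$, and so $x=b$. This proves Statement 1.

Finally, suppose that $x\in A_{t-1}\setminus A_t$ is irregular, with witness $u$. Since $x\ne a$, Case (II) holds. Then $b$ is maximal at time $t-1$, so $b\in A_{t-1}$ and $x=b$. By Statements 1 and 2, the irregular vertex of $A_t$ is $a$, through Case (I).

Choose $y\in A_t$ above $b$. Case (I) gives $y\notin C_t(a)$. In particular $y\ne a$, so $y$ is regular. Since $u\in C_t(b)\subseteq C_t(y)$, some vertex of $A_t\cap C_t(y)$ is above $u$. This vertex must be $a$. Hence some $a'\in N(y)$ satisfies $a'\equiv_t a$. Because $y\ne a$, we obtain $y\in N(a')\subseteq C_t(a)$, a contradiction. ■

The next lemma bounds the delay that one irregular vertex can cause.

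**Lemma 4** *Let $s\le e$, $A_s=A_e=A$, $|A|\ge2$, and $w\in A$. Let $D$ be a linearly ordered set of vertices disjoint from $A$. Suppose that each $x\in A\cup D$ is spanned at time $s$ by a set $B(x)\subseteq A\cup D$ such that*

- *$B(x)\subseteq A$ for $x\in A\setminus\{w\}$, and*
- *all vertices of $B(x)\cap D$ come after $x$, for $x\in D$.*

*Then $e-s\le|D|$.*

**Proof:** Assume that $e>s+|D|$. Let $D^+$ contain the vertices of $D$ that are maximal at time $e$. For $x\in D^+$, choose $\bar x\in A$ with $x\preceq_s\bar x$. Then $x\equiv_e\bar x$.

We first restrict the positions of the hunter. If some $y\in D$ satisfies $w\preceq_e y$, take the last such $y$. Let $W$ consist of $A$ and the vertices of $D$ after $y$, and put $B'(w)=B(y)$. Here $\bar y=w$, so $C_s(y)\subseteq C_s(w)$ and $C_e(y)=C_e(w)$. If there is no such $y$, put $W=A\cup D$ and $B'(w)=B(w)$. For all other $z\in W$, put $B'(z)=B(z)$. In either case, every $z\in W$ satisfies
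$$B'(z)\subseteq W\cap C_s(z),\qquad B'(z)\text{ spans }z\text{ at time }e. \tag{3}$$

Call $(x,z)\in(A\cup D)\times W$ *good* if $x\preceq_e z$. Let $\tau(x,z)$ then be the first time $t\ge s$ with $x\preceq_t z$. By (3), each $x'\in B(x)$ has a partner $z'\in B'(z)$ such that $(x',z')$ is good, and
$$\tau(x,z)\le1+\max_{x'\in B(x)}\tau(x',z'). \tag{4}$$
We distinguish three cases for a good pair.

1. $x\in A$. Then $z=x$ or $z\in D^+$. In the latter case, the choice of $W$ gives $x\ne w$. Thus each $x'$ lies in $A$, and its partner lies in $A$ or is a later vertex of $D^+$. Backward induction on $z$, using (4), gives $\tau(x,z)\le s+|D^+|$.
2. $x\in D^+$. Then $(\bar x,z)$ is good and $x\preceq_s\bar x$. Case 1 and transitivity give the same bound.
3. $x\in D\setminus D^+$. Each $x'$ is covered by the first two cases or is a later vertex of $D\setminus D^+$. Backward induction on $x$ gives $\tau(x,z)\le s+|D|$.

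Consequently, $\preceq_e$ and $\preceq_{e-1}$ agree on $(A\cup D)\times W$.

All later relations agree with them there as well. Suppose that this holds for some $t\ge e$, and let $x\preceq_{t+1}z$. By (2) and (3), each $x'\in B(x)$ satisfies $x'\preceq_t z'$ for some $z'\in B'(z)$. Then $x'\preceq_{e-1}z'$, so $B(x)\subseteq C_{e-1}(z)$ and $x\preceq_e z$.

The vertices of $A$ therefore remain pairwise incomparable forever. But a greatest element would have a vertex of $A$ above it, which would be greatest as well. This contradicts that $G$ is hunter-win. ■

**Proof of Theorem 1:** We use induction on $n$, the case $n=1$ being trivial. Call a round $t\in\{0,\ldots,T-1\}$ *idle* if $A_{t+1}=A_t$. Round 0 is not idle, since otherwise all the relations would be equality. Thus $k:=n-|A_T|$ is positive, and at most $k$ rounds are not idle. By Lemma 1, it suffices to show that at most $k$ rounds are idle.

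We may assume that $T\ge2$. Let $\beta$ be the last time before $T$ with $b\in A_\beta$. Consider a maximal run of idle rounds,
$$A_s=\cdots=A_e=A,\qquad 1\le s<e\le T.$$
Let $w$ be the irregular vertex of $A$ at time $s$. Order the vertices outside $A$ by the times at which they were discarded, breaking ties arbitrarily. By Lemma 3, each of them is spanned by vertices that were discarded later or belong to $A$. There are two kinds of runs.

- If $s\le\beta$, then $w=b$. Lemma 4, with $D=X\setminus A$ and $B(b)=N(b)$, gives $e-s\le|X\setminus A_\beta|$.
- If $s>\beta$, then $w=a$. By Lemma 2, the set $\{b\}\cup(A\cap C_s(a))$ spans $a$ at time $s$. Lemma 4, with $D=A_\beta\setminus A$, gives $e-s\le|A_\beta\setminus A_T|$.

These bounds add up to $k$. It remains to show that there is at most one run of each kind.

Suppose that $e<T$. We claim that
$$A\cap C_e(z)\subseteq C_{e-1}(z)\qquad\text{for all }z\in A. \tag{5}$$
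Given $v\in A\cap C_e(z)$, choose $u\in N(z)$ with $u\equiv_e v$ and apply Lemma 2 at time $e-1$. In its first exceptional case, $u=b$ is maximal at time $e$. Lemma 3 then gives $b\in A$, so $v=b\in N(z)$. In the second, Lemma 3 gives $z=b$ and $a\notin C_e(b)$, contrary to $v=a\in C_e(z)$. This proves (5).

Every $x\in A\setminus\{w\}$ is spanned at time $e-1$ by a subset of $A$. If $x\preceq_{e+1}z$ for some $z\in A$, then (5) gives $x\preceq_e z$, and so $x=z$. Thus $x\in A_{e+1}$. Since round $e$ is not idle, $w$ must be discarded.

If $w=b$, this means that $e=\beta$. If $w=a$, it means that $T=e+1$, by Lemma 3. In neither case can another run of the same kind follow. ■

### 4.2 Complexity: Lower Bounds

We now give three examples. The first shows that a second one-way street makes the general bounds tight. The other two show that both bounds of Theorem 1 are tight.

#### Two One-Way Streets

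**Theorem 2** *For every $m\ge1$, there is a strongly connected hunter-win graph with $n=15m+15$ vertices and exactly two one-way streets such that:*

1. *its capture time is at least $n(n-15)/45$;*
2. *for some start state and strategy of the prey, min-max LRTA\* with random tie breaking needs at least $(n-15)^4/8100$ moves in expectation, with either the zero or the distance heuristic.*

Put
$$q=5m,\qquad p=5(m+1),\qquad L=\operatorname{lcm}(p,q)=5m(m+1)=\frac{n(n-15)}{45}.$$
The vertices are:

- *hubs* $h_i$ for $i\in\mathbb Z_5$;
- a ring $c_j$ for the hunter and *decoys* $u_j$, for $j\in\mathbb Z_q$;
- a ring $r_i$ for the prey, for $i\in\mathbb Z_p$;
- a *gate* $g$ and four vertices $z_1,\ldots,z_4$.

The **phase** of $c_j$, $u_j$, and $r_j$ is $j$ modulo 5. The gate has phase $-1$. The following edges are two-way.

- Each $h_i$ is joined to $h_{i+1}$. Each vertex of phase $i$ is joined to $h_{i-1}$ and $h_i$.
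- Each $c_{j-1}$ is joined to $c_j$ and $u_j$. The gate is joined to $c_{-2}$, $c_{-1}$, and $c_0$.
- The vertices $r_0,r_1,\ldots,r_{p-1}$ form a path, and so do $z_1,z_2,z_3,z_4$.
- Each $z_k$ is joined to all hubs, all $c_j$, and all $u_j$. In addition, $z_1$ and $z_4$ are joined to $g$ and to all $r_i$.

The two one-way streets are $g\to r_0$ and $r_{p-1}\to r_0$.

The hunter has to drive the prey through the gate and then run around its own ring in step with the prey. It can close in only when both agents complete a lap at the same time.

**Lemma 5** *The graph is hunter-win.*

**Proof:** Say that $y$ *beats* $x$ if a hunter at $y$ can force the capture of a prey that is to move at $x$. It suffices that each vertex of $N(x)\setminus N(y)$ is beaten by an out-neighbor of $y$, which we call its answer.

1. $h_i$ beats $r_i$ for $i=0,\ldots,p-1$. We have $N(r_0)\subseteq N(h_0)$. For $i>0$, only $r_{i-1}$ needs an answer, namely $h_{i-1}$.
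2. $g$ beats $r_{-1}$. The answers to $r_{-2}$ and $r_{-1}$ are $h_{-2}$ and $h_{-1}$.
3. $c_t$ beats $r_t$ for $t=L-2,\ldots,0$. The answers to $r_{t-1}$ and $r_t$ are $h_{t-1}$ and $h_t$. The answer to $r_{t+1}$ is $g$ if $t=L-2$, and $c_{t+1}$ otherwise.
4. $c_{-1}$ beats $g$. Only $r_0$ needs an answer, namely $c_0$.
5. $z_2$ beats $z_1$. The answers to $g$ and $r_i$ are $c_{-1}$ and $h_i$.

The vertices outside $N(z_3)$ are $z_1$, $g$, and the $r_i$. Each is beaten by an out-neighbor of $z_3$, so the hunter wins from $z_3$. ■

Let $M$ consist of the hubs, the $c_j$, the $z_k$, and $g$. The **exits** of a vertex $x$ are $E(x)=(N(x)\cap M)\setminus\{x\}$. A vertex $y\ne x$ **guards** $x$ if $E(x)\subseteq N(y)$.

**Lemma 6** *If $y$ guards $r_i$, then $y$ has phase $i$ or is $h_{i-1}$ or $h_i$. If $y$ guards $x\in M$, then $x=g$ and $y=c_{-1}$.*

**Proof:** We have $E(r_i)=\{h_{i-1},h_i,z_1,z_4\}$, and no $N(z_k)$ contains both $z_1$ and $z_4$. This gives the first statement.

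The exits of $z_k$ include all hubs, so a guard would be another $z_l$. This is impossible because $z_1,z_2,z_3,z_4,g$ form an induced 5-cycle. The exits of $h_i$ include $h_{i-1},h_{i+1},z_1,z_4$, and no other vertex is adjacent to all four.

Now let $x=c_j$, or let $x=g$ and $j=-1$. The exits include $h_{j-1},h_j,z_1,z_4,c_{j-1},c_{j+1}$. Neither $h_{j-1}$ nor $h_j$ is adjacent to both of the last two, so a guard has phase $j$. The only vertices of phase $j$ adjacent to both are $c_j$ and, if $j=-1$, the gate. Finally, $g$ does not guard $c_{-1}$, since it is not adjacent to $z_2$. ■

The prey starts at a vertex of $M$ outside the hunter's neighborhood, which exists by Lemma 6. It then uses the following strategy, where $x$ is its vertex and $y$ is that of the hunter:

> If $y$ does not guard $x$, *retreat* to a vertex of $E(x)\setminus N(y)$. Otherwise *advance* from $g$ to $r_0$, or from $r_i$ to $r_{i+1}$.

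A **chase** begins when the prey advances from $g$ and ends when it retreats or is caught. In step $t\ge0$ of a chase, the prey is at $r_t$ and the hunter moves from $y_{t-1}$ to $y_t$, where $y_{-1}=c_{-1}$. We say that the hunter is

- **on course** at step $t$ if $y_t=c_t$, or if $y_t=g$ and $t\equiv-1\pmod q$;
- **off course** at step $t$ if $y_t$ is $u_t$, $h_{t-1}$, or some $r_j\ne r_t$ of phase $t$.

**Lemma 7** *If a chase continues after step $t$, the hunter is on course or off course. It can be on course or at $u_t$ only if it was on course at step $t-1$. The prey cannot be caught before the hunter has been on course at step $L-1$ of some chase.*

**Proof:** We use induction on $t$. The vertex $y_{t-1}$ has phase $t-1$ or equals $h_{t-2}$, so it is not adjacent to $h_t$. By Lemma 6, $y_t$ therefore equals $h_{t-1}$ or has phase $t$. The out-neighbors of phase $t$ are as follows.

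| $y_{t-1}$ | Out-neighbors of phase $t$ |
|---|---|
| $c_{t-1}$ | $c_t$, $u_t$, and $g$ if $t\equiv-1\pmod q$ |
| $g$ | $c_0=c_t$ and $r_0$ |
| $r_j$ | $r_{j+1}$ |
| $u_{t-1}$ or $h_{t-2}$ | none |

This proves the first two statements.

A retreat never ends in the hunter's neighborhood, and neither does the first advance. For a hunter that is on course or off course, $r_{t+1}\in N(y_t)$ is possible only if $y_t=g$ and $p$ divides $t+1$. Then $q$ divides $t+1$ as well. Hence $t\ge L-1$, and the hunter has been on course throughout this chase. ■

**Proof of Theorem 2:** The two-way edges connect the graph. Lemmas 5 and 7 give the first statement.

Call $t\in\{0,\ldots,L-1\}$ *ordinary* if $t\not\equiv0,-1\pmod q$. For an ordinary $t$, consider the first chase in which the hunter is on course at step $t-1$. Such a chase exists by (1) and Lemma 7. The next state is $(c_{t-1},r_t)$, and the only way to stay on course is to move to $c_t$.

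We claim that no outcome $(u_t,x)$ of the move to the decoy $u_t$ has been visited yet.

- If $x\in M$, then $x\in E(r_t)\subseteq N(u_t)$. The prey never starts at or retreats to a vertex in the hunter's neighborhood.
- Otherwise $x\in\{r_{t-1},r_t,r_{t+1}\}$. By Lemma 7 and the choice of the chase, an earlier visit would have the form $(u_{t'},r_{t'+1})$ with $0\le t'<t$. Then $t'\equiv t\pmod q$, and $t'$ is congruent to $t-2$, $t-1$, or $t$ modulo $p$. Since 5 divides both $p$ and $q$, only the last case is possible. Thus $L$ divides $t-t'$, a contradiction.

The move to $u_t$ therefore still has its initial value. This is 0 for the zero heuristic and 2 for the distance heuristic. The move to $c_t$ has the same initial value, and values never decrease. So whenever $c_t$ is a best action, $u_t$ is one as well.

With probability at least $1/2$, the hunter therefore leaves the course at step $t$, having made $t+1$ moves in this chase. No chase is counted for two values of $t$. There are $(5m-2)(m+1)\ge5m^2$ ordinary values, so the expected number of moves is at least
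$$\frac12\sum_{t\text{ ordinary}}(t+1)\ \ge\ \frac{(5m^2)^2}{4}\ =\ \frac{(n-15)^4}{8100}.\qquad ■$$

#### One One-Way Street

**Theorem 3** *For every $n\ge17$, there is a strongly connected hunter-win graph with $n$ vertices, exactly one one-way street, and capture time at least $2n-32$.*

**Proof:** Modify the previous graph. Take $q=5$ and omit the decoys. Replace the prey's ring by a two-way path $r_0,\ldots,r_\ell$, where $\ell=n-16$, with the same rules for edges to the hubs and to $z_1,z_4$. Join $r_\ell$ to $c_\ell$ and $c_{\ell+1}$. The only one-way street is $g\to r_0$.

As in Lemma 5, $h_i$ beats $r_i$ for all $i$. Also, $c_\ell$ beats $r_\ell$, since it can answer $r_{\ell-1}$ with $h_{\ell-1}$. Backward induction shows that $c_t$ beats $r_t$ for all $t\le\ell$. The rest of that proof is unchanged, so the graph is hunter-win. Lemma 6 also remains valid, because $r_\ell$ is not adjacent to $c_{\ell-1}$.

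The prey again retreats whenever it can. Otherwise it runs from $g$ to $r_0$, on to $r_\ell$, and back to $r_0$.

On the way out, a hunter that guards $r_t$ has phase $t$ or is at $h_{t-1}$, as in Lemma 7. It is thus not adjacent to $r_{t+1}$.

On the way back, a hunter that guards $r_i$ has phase $i$ or is at $h_i$. This holds for $i=\ell$ because $h_{\ell-1}$ is not adjacent to the exit $c_{\ell+1}$. It passes from $i$ to $i-1$ because none of these vertices is adjacent to $h_{i-2}$. Such a hunter is not adjacent to $r_{i-1}$.

Hence a chase that ends in a capture lasts at least $2\ell=2n-32$ moves. ■

#### No One-Way Street

**Theorem 4** *For every $m\ge4$, there is an undirected hunter-win graph with $16m+7$ vertices on which, for some start state and strategy of the prey, min-max LRTA\* with random tie breaking needs at least $m^3/4$ moves in expectation. This holds for both the zero and the distance heuristic.*

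**Proof:** The graph consists of:

- a path of *spine* vertices $v_t$ for $|t|\le3m+1$;
- *portals* $o_k$ for $|k|\le m$, each joined to the whole spine;
- *decoys* $u_t$ for $|t|\le3m+1$, each joined to $v_t$ and $o_0$;
- *burrows* $w_k$ for $1\le|k|\le m$, each joined to $o_0$, $o_k$, and one end of the spine. This is the right end $v_{3m+1}$ if $k>0$, and the left end otherwise.

An undirected graph is hunter-win if it can be reduced to one vertex by repeatedly deleting a vertex whose closed neighborhood is contained in that of another remaining vertex [Nowakowski and Winkler, 1983; Quilliot, 1978]. Here we can delete the decoys, then the burrows, then all spine vertices but one from left to right, and finally the portals.

Give $v_t$ and $u_t$ the *position* $t$, and give each burrow the position of its end of the spine. The agents start at different portals. The prey moves as follows.

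- At a portal, it passes if the hunter is at a portal. Otherwise it moves to the right end if the hunter's position is at most 0, and to the left end if not.
- At an end, it moves to an unoccupied portal if the hunter is at a portal. Otherwise it enters the first unretired burrow on that side.
- In the burrow $w_k$, it passes if the hunter is on the spine. Otherwise it moves to $o_k$, or to $o_0$ if the hunter is at $o_k$.

A right burrow is *retired* when the hunter reaches $v_{2m}$ while the prey is in it. The same applies to left burrows and $v_{-2m}$. The prey completes its current stay but never enters that burrow again. We count moves only until the prey is caught or all burrows on one side are retired.

The prey ends its move in the hunter's neighborhood only if it is in a burrow and the hunter has reached the adjacent end. We describe stays in right burrows; left burrows are treated in the same way. A stay begins with the hunter at a position of at most 1, and it continues only while the hunter walks on the spine.

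For $m\le t<3m$, the *test* $(k,t)$ takes place the first time that the hunter moves to $v_{t+1}$ or $u_t$ in state $(v_t,w_k)$. The test *fails* if the hunter chooses $u_t$.

Consider how the prey replies to a hunter at $u_t$, where $t\ge2$. It moves from a portal to the left end, from the left end to a left burrow, or from a burrow $w_{k'}$ to $o_{k'}$. Hence the only outcome of the decoy move that can ever be visited is $(u_t,o_k)$, and it is visited only after that very move.

At the time of the test, the decoy move thus has its initial value, which is 0 or 2. The value of the move to $v_{t+1}$ is at least $f(v_{t+1},w_k)$, which is also 0 or 2, respectively. Each test therefore fails with probability at least $1/2$, conditional on the past.

To catch the prey in a burrow, the hunter must pass all $m$ tests with $2m\le t<3m$ during the stay in which the burrow is retired. The probability that this happens for some burrow is at most $2m\,2^{-m}\le1/2$. Otherwise $m$ burrows are retired, each after at least $m$ tests.

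The expected number of tests is thus at least $m^2/2$, and the expected number of failures is at least $m^2/4$. Each failure ends a stay in which the hunter made at least $m$ moves. ■

## 5 Extensions

The proofs of Theorems 2 and 4 use only two properties of the value update: it changes only the value of the current state, and it never decreases that value. These lower bounds therefore hold for every such update rule combined with min-max action selection, if a run that does not terminate counts as infinitely long.

Theorem 2 also holds, with the zero heuristic, if passing is forbidden. Neither the hunter's strategy in Lemma 5 nor the prey's strategy ever passes, and the decoy argument is unchanged. Our proof of Theorem 1 does use passing, and we do not claim its bounds without it.

Our examples contain vertices of large degree. We leave open whether two one-way streets have the same effect on graphs of bounded degree.

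## 6 Related Work

[Ishida and Korf, 1991] introduced moving target search. Their hunter learns graph distances and relies on being faster than the prey. [Koenig and Simmons, 1995] treated equally fast agents, introduced the state space used here, and proved (1). Their lower bounds use deterministic state spaces with unfavorable tie breaking. Our decoys adapt their idea that each wrong decision makes the algorithm repeat earlier work.

In graph theory, the same pursuit problem is known as Cops and Robbers. [Nowakowski and Winkler, 1983] and [Quilliot, 1978] characterized the undirected graphs on which one cop wins. [Hahn and MacGillivray, 2006] gave an algorithmic characterization for directed graphs. The tight bound $n-4$ for undirected graphs is due to [Bonato *et al.*, 2009] and [Gavenčiak, 2010]. Our sets $A_t$ follow the idea of corner ranking [Clarke *et al.*, 2014; Offner and Ojakian, 2017]. The additional work in Theorem 1 is the treatment of idle rounds, which do not occur on undirected graphs.

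The closest result to Theorem 2 is that of [Kinnersley, 2018], who proved that one cop can need $\Omega(n^2)$ moves on a strongly connected directed graph. That theorem does not bound the number of one-way streets. [Khatri *et al.*, 2018] give another quadratic example, built from two directed rings of nearly equal length, with linearly many one-way streets. We borrow the two rings from this example.

We also borrow from Kinnersley the use of cyclic phases and of a region in which the prey can restart the game. He uses these devices to simulate directed edges by undirected ones when there are at least two cops. This yields capture time $\Theta(n^{k+1})$ for fixed $k\ge2$ cops, which [Brandt *et al.*, 2017] proved independently. For one cop, the bound $n-4$ rules out such a simulation. Theorems 1 and 2 show that exactly two one-way streets are needed to obtain quadratic capture time.

## 7 Conclusion

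We have determined the worst-case complexity of min-max LRTA\* for moving target search, with passing allowed, as a function of the number of one-way streets. With at most one of them, the largest optimal capture time is $2n-O(1)$, and the bound of Koenig and Simmons improves to a tight $\Theta(n^3)$. With two of them, the optimal capture time can be quadratic, and their $O(n^4)$ bound is tight. Random tie breaking and exact knowledge of the graph distances do not change either order of growth.
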